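\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small ball probabilities, maximum density and excess variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sum of independent random vectors in $\R^d$ with bounded densities is most concentrated when the summands are uniform on balls. We show that the relative loss for any other choice is comparable to an affinely invariant excess of truncated variance, capped at one, provided that the extremal bound is at most $1-\eta$ times the trivial bound. The constants depend only on $d$ and $\eta$, and in particular not on the number of summands.
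\end{abstract}

Throughout, $\mu$ denotes Lebesgue measure on $\R^d$ and $B_r$ the ball of radius $r$ about the origin. For a random vector $X$ with density $p$ we write $M(X)=\|p\|_\infty$. We consider independent random vectors $X_1,\dots,X_n$ with densities $p_i$ and $M(X_i)\le K_i<\infty$, together with independent vectors $U_i$ distributed uniformly on $B_{r_i}$, where $\mu(B_{r_i})=1/K_i$. The density of $U_i$ is $u_i$.

The question studied here is how much less concentrated $\sum X_i$ is than $\sum U_i$.

That it is never more concentrated is due to Ju\v skevi\v cius and Lee \cite{JL}. They deduced from the rearrangement inequality of Brascamp, Lieb and Luttinger \cite{BLL} that
\begin{equation}\label{JL1}
\Prob(X_1+\dots+X_n\in S)\le \Prob(U_1+\dots+U_n\in B)
\end{equation}
whenever $B$ is a centered ball with $\mu(B)=\mu(S)$, and hence that
\begin{equation}\label{JL2}
M(X_1+\dots+X_n)\le M(U_1+\dots+U_n).
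\end{equation}
On the line \eqref{JL2} is Rogozin's inequality \cite{R}. For its extensions to linear images see \cite{LPP,MMX}.

We determine the order of the loss in both inequalities. Put $\sigma^2=\sum r_i^2$ and define the \emph{excess variance}
\begin{equation}\label{defD}
D(X_1,\dots,X_n)=\frac1{\sigma^2}\inf_{L,a_i}\sum_{i}\Big(\E\min\{|LX_i-a_i|^2,4\sigma^2\}-\E|U_i|^2\Big),
\end{equation}
where $L$ runs over the linear maps of determinant one and $a_i\in\R^d$. Without the truncation this would be $d\sigma^{-2}$ times the difference of the values of $(\det\operatorname{Cov})^{1/d}$ for the two sums, the quantity suggested by Gaussian approximation. It turns out to govern the loss even when there are few summands, and even when the loss is far below the error of that approximation.

\begin{theorem}\label{ball}
For every $d\ge1$ and $\eta>0$ there are $c,C>0$ with the following property. Let $0<\mu(S)<\infty$, let $P^*$ be the right-hand side of \eqref{JL1}, and suppose that
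\[
P^*\le(1-\eta)\min\{1,K_1\mu(S),\dots,K_n\mu(S)\}.
\]
Let $X_0$ be uniform on $S$, let $K_0=1/\mu(S)$, and let $D=D(X_0,X_1,\dots,X_n)$, with the index $0$ included in $\sigma^2$. Then
\[
(1-CD)\,P^*\le\sup_{z\in\R^d}\Prob(X_1+\dots+X_n\in S+z)\le\big(1-c\min\{1,D\}\big)\,P^*.
\]
\end{theorem}

\begin{theorem}\label{dens}
For every $d\ge1$ and $\eta>0$ there are $c,C>0$ such that, whenever
\begin{equation}\label{H}
M(U_1+\dots+U_n)\le(1-\eta)\min_iK_i,
\end{equation}
the excess variance $D=D(X_1,\dots,X_n)$ satisfies
\begin{equation}\label{main}
c\min\{1,D\}\le1-\frac{M(X_1+\dots+X_n)}{M(U_1+\dots+U_n)}\le CD.
\end{equation}
Moreover, if $d$ is fixed, $\max_ir_i/\sigma\to0$ and $0<D\to0$, then the middle term is asymptotic to
\begin{equation}\label{asym}
\sum_i\E\big[\chi(U_i)-\chi(LX_i-a_i)\big],\qquad \chi(x)=e^{-(d+2)|x|^2/(2\sigma^2)},
\end{equation}
where $L$ and the $a_i$ attain the infimum in \eqref{defD}.
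\end{theorem}

Theorem~\ref{ball} follows by applying Theorem~\ref{dens} to $-X_0,X_1,\dots,X_n$, with $X_0$ independent of the others. Indeed, the density of their sum at $z$ is $\Prob(X_1+\dots+X_n\in S+z)/\mu(S)$, and the sign of $X_0$ does not affect $D$.

The hypotheses ask that \eqref{JL1} and \eqref{JL2} improve on the trivial bounds by a fixed factor. They cannot be omitted: if $X_i=U_i$, every set containing $B_{r_1+\dots+r_n}$ gives equality in \eqref{JL1}. When $n\ge3$ and all $K_i$ are equal, \eqref{H} holds with some $\eta=\eta(d)$, because $M(U_1+U_2+U_3)<K_1$.

\begin{corollary}\label{cor}
Under \eqref{H} we have
\[
\inf_{\mathcal E,a_i}\ \sum_i\frac{r_i^2}{\sigma^2}\,\big\|p_i-K_i\one_{r_i\mathcal E+a_i}\big\|_1^2\le C(d,\eta)\left(1-\frac{M(X_1+\dots+X_n)}{M(U_1+\dots+U_n)}\right),
\]
where $\mathcal E$ runs over the centered ellipsoids of measure $\mu(B_1)$.
\end{corollary}

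\begin{proof}
Scale so that $\sigma=1$, and replace each $X_i$ by $LX_i-a_i$. Put $w(x)=\min\{|x|^2,4\}$ and $f_i=p_i-u_i$. The function $f_i$ has integral zero and the sign of $|x|-r_i$, so the $i$th term of \eqref{defD} is
\[
e_i=\int wf_i=\int|w-r_i^2|\,|f_i|.
\]
It follows that, for $0<\delta\le1$,
\begin{equation}\label{shell}
\int_{||x|-r_i|>\delta}|f_i|\le\frac{e_i}{\delta\max\{\delta,r_i\}},\qquad r_i\|f_i\|_1\le C\sqrt{e_i}.
\end{equation}
The second bound is trivial if $\sqrt{e_i}>r_i$. Otherwise take $\delta=\sqrt{e_i}$ in the first, and use $|f_i|\le K_i$ on the remaining shell. Thus the infimum in the statement is at most $\min\{4,CD\}$, and \eqref{main} applies.
\end{proof}

The closest earlier results concern indicator functions. Burchard \cite{Bur} found the cases of equality, and Christ \cite{C} proved quadratic $L^1$ stability for three sets of comparable measures whose radii satisfy strict triangle inequalities. His theorem contains Corollary~\ref{cor} for three uniform summands with $M(X_i)=K_i$. Christ and O'Neill \cite{CO} treated any fixed number of sets for $d\ge2$, with a constant depending on that number and on a compact range of their measures. Frank and Lieb \cite{FL} allowed bounded densities when two of three functions agree and the third is the indicator of a ball. Stability for the min-entropy power inequality, which arises on optimizing \eqref{JL2} over the radii, is studied in \cite{MR,BRT}. Our estimates hold for arbitrarily many bounded densities, on arbitrarily many scales, and they bound the loss from both sides.

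From \cite{C}, and ultimately from Bianchi and Egnell \cite{BE}, we take the plan of reducing to small perturbations and studying a second variation. The reduction by a continuous deformation, the passage to functions on spheres and the use of Steiner symmetrization to analyze the second variation are also Christ's. The additional work is to control the interaction of an unbounded number of summands. We do this by a coupling, and arrive at a limit consisting of countably many balls and a Gaussian. Since we argue by compactness, $c$ and $C$ are not explicit.

We begin with the deformation, which uses the sliding of intervals from \cite{BLL}. Call a tuple of probability densities \emph{admissible} if $p_i\le K_i$ for all $i$, and put $\Lambda=p_1*\dots*p_n(0)$.

\begin{lemma}\label{path}
Let $n\ge2$ and $\delta>0$. Every admissible tuple can be joined to $(u_1,\dots,u_n)$ by an $L^1$-continuous path of admissible tuples on which $\Lambda$ never falls more than $\delta$ below its initial value.
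\end{lemma}

\begin{proof}
The admissible tuples form a convex set on which $\Lambda$ is Lipschitz in $L^1$. We may therefore make finitely many sufficiently small jumps, bridging each by a segment.

We have $\Lambda=\int p_1h$ with $h\ge0$ integrable. So $\Lambda$ does not decrease along the segment from $p_1$ to $K_1\one_{E_1}$, where $E_1$ is a set of measure $1/K_1$ on which $h$ is largest. Repeating this, we reach a tuple $(K_i\one_{E_i})$.

Finitely many Steiner symmetrizations bring a set of finite measure arbitrarily close in measure to a centered ball \cite{BLL}. Symmetrization does not increase $L^1$ distances, so one finite sequence serves all the $E_i$. For the same reason it suffices to realize a single symmetrization for finite disjoint unions of boxes $Q\times J$, where $J$ is an interval in the direction of symmetrization and any two bases $Q$ are equal or disjoint.

Multiply the midpoints of all the intervals by a common factor decreasing from $1$ to $0$. Whenever two boxes of one set with the same base meet, merge them and start again. After finitely many stages we reach the symmetrized sets. At each stage $\Lambda$ is a non-negative combination of terms $\one_{J_1}*\dots*\one_{J_n}(0)$. Each is a non-increasing function of the absolute value of the sum of the midpoints, so $\Lambda$ does not decrease.
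\end{proof}

Next we show that the extremal density is curved at its peak. Let $\Theta_0,\Theta_1,\dots$ be independent, with $\Theta_i$ uniform on $B_1$ for $i\ge1$ and $\Theta_0$ a centered Gaussian of the same covariance $\mathrm{Id}/(d+2)$. Their non-zero square-summable linear combinations have radial log-concave densities. We regard a radial function also as a function of the radius. If $h$ is radial, Lipschitz, and $C^1$ near $\partial B_r$, the divergence theorem gives
\begin{equation}\label{div}
\frac1d\,\Delta\Big(h*\frac{\one_{B_r}}{\mu(B_r)}\Big)(0)=\frac{h'(r)}r.
\end{equation}

\begin{lemma}\label{curv}
Let $\ell_1\ge\ell_2\ge\dots\ge0$ be square-summable with $\ell_1>0$, and let $s\ge0$. Suppose that $s>0$ or $\ell_1<\sum_{i\ge2}\ell_i$. Let $h_\nu$ be radial log-concave densities converging weakly to the law of $s\Theta_0+\sum_{i\ge2}\ell_i\Theta_i$, and differentiable at radii $t_\nu\to\ell_1$. Then $\liminf(-h_\nu'(t_\nu))>0$.
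\end{lemma}

\begin{proof}
The limiting density $h$ is positive and continuous on a neighborhood of $B_{\ell_1}$. We claim that it is not constant on $B_{\ell_1}$.

A radial non-increasing density $g$ is a mixture of uniform densities on balls $B_t$, and $\one_{B_a}*\one_{B_t}$ decreases strictly for $|t-a|<|x|<t+a$. Hence, if $\one_{B_a}*g$ is constant on $B_b$ with $b\ge a>0$, only radii $t\ge a+b$ occur, and $g$ is constant inside $B_{a+b}$. If $h$ were constant on $B_{\ell_1}$, we could use this to remove $\ell_2\Theta_2,\ell_3\Theta_3,\dots$ in turn. If $s=0$ and the sum is finite, it has at least two terms, and the last would have constant density on a ball larger than $B_{\ell_1}$. In the other cases the law of $s\Theta_0$ would be a multiple of $\mu$ inside $B_{\ell_1}$. Both are impossible.

Choose $0<t<t'<\ell_1$ with $h(t)>h(t')$. By log-concavity,
\[
-h_\nu'(t_\nu)\ge\frac{h_\nu(t_\nu)}{t'-t}\log\frac{h_\nu(t)}{h_\nu(t')}
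\]
for large $\nu$. By monotonicity in the radius, the three values of $h_\nu$ converge to $h(\ell_1)$, $h(t)$ and $h(t')$.
\end{proof}

We now turn to small perturbations, keeping the normalization $\sigma=1$ and the notation $w,f_i,e_i$. If $D<3$, the infimum in \eqref{defD} is attained. Indeed, then $\inf\sum\E w(LX_i-a_i)<4$, whereas $\E w(LX_i-a_i)\to4$ as $\|L\|+|a_i|\to\infty$, since thin slabs and distant sets have small probability. Replacing $X_i$ by $LX_i-a_i$ changes neither side of \eqref{JL2}, so we assume that $L=\mathrm{Id}$ and $a_i=0$ are optimal. Differentiating in $a_i$ and $L$ gives
\begin{equation}\label{opt}
\int_{B_2}xf_i=0\quad\text{for all }i,\qquad \sum_i\int_{B_2}xx^{\mathsf T}f_i\in\R\,\mathrm{Id}.
\end{equation}

\emph{In Lemmas \ref{couple}--\ref{strict} we consider a sequence of such configurations, satisfying \eqref{H} with fixed $d$ and $\eta$, for which $\eps^2=D=\sum e_i$ is positive and tends to zero.} Everything else, including $n$, may vary. We suppress the index of the sequence and pass to subsequences freely. Constants may depend on the sequence, and estimates are asserted for all sufficiently late terms.

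For a set $G$ of indices let $p_G$ and $u_G$ be the laws of $\sum_GX_i$ and $\sum_GU_i$, identified with their densities when $G\neq\emptyset$. Put
\[
\sigma_G^2=\sum_{i\in G}r_i^2,\qquad f_G=p_G-u_G,\qquad R_G=\eps^{-2}\Big(f_G-\sum_{i\in G}f_i*u_{G\setminus\{i\}}\Big).
\]
Thus $R_G$ measures the interaction of the perturbations in $G$. When $G$ consists of all indices we write $p,u,R$, and $g_i=u_{G\setminus\{i\}}$. With $\ip fh=\int fh$ we have
\begin{equation}\label{expand}
p(0)=u(0)+\sum_i\ip{f_i}{g_i}+\eps^2R(0).
\end{equation}
We shall use two elementary bounds. If $h$ is radial, then $|h(x)-h(r_i)|\le C(\|h\|_\infty+\|\nabla^2h\|_\infty)|w(x)-r_i^2|$, and so
\begin{equation}\label{rad}
|\ip{f_i}h|\le C(\|h\|_\infty+\|\nabla^2h\|_\infty)\,e_i.
\end{equation}
Also, by \eqref{shell} and the Cauchy--Schwarz inequality,
\begin{equation}\label{second}
\sum_{i\in G}\int w|f_i|\le\sum_{i\in G}\big(e_i+Cr_i\sqrt{e_i}\big)\le\eps^2+C\sigma_G\eps.
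\end{equation}

The next lemma makes the estimates independent of $n$. We use the following theorem of Brenier \cite{Br} and McCann \cite{Mc}: for compactly supported probability densities $g,\tilde g$ there is a convex $\psi$ such that $\nabla\psi$ carries $g$ to $\tilde g$ and $\tilde g(\nabla\psi)\det\nabla^2\psi=g$ holds $g$-almost everywhere. Here $\nabla^2\psi$ is the absolutely continuous part of the Hessian. The bound on the transport cost is obtained by a standard argument, as in \cite{CE}.

\begin{lemma}\label{couple}
Let the set $G$ and the function $h$ vary along the sequence.
\begin{enumerate}
\item[(i)] We have $\|f_G*h\|_q\le C\eps(\|h\|_q+\|\nabla h\|_q)$ for $q=1,\infty$, and $\|R_G*h\|_\infty\le C(\|h\|_\infty+\|\nabla^2h\|_\infty)$.
\item[(ii)] Suppose that $\sigma_G\to0$ and $\|h\|_\infty\to0$, and fix $\delta>0$. If $\|\nabla h\|_\infty=O(1)$ and $\nabla h\to0$ uniformly on $B_\delta$, then $\ip{f_G}h=o(\eps)$. If $\|\nabla h\|_\infty\to0$, $\|\nabla^2h\|_\infty=O(1)$ and $\nabla^2h\to0$ uniformly on $B_\delta$, then $\ip{R_G}h\to0$.
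\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde X_i=X_i$ if $X_i\in B_2$, and otherwise let $\tilde X_i$ be an independent uniform point of $B_3\setminus B_2$. Since $\Prob(X_i\notin B_2)\le e_i/3$, this changes $f_G$ and $\eps^2R_G$ by $O(\eps^2)$ in total variation. It therefore suffices to treat the $\tilde X_i$. They satisfy $M(\tilde X_i)\le K_i$ and $\E|\tilde X_i|^2-\E|U_i|^2\le3e_i$, and they have mean zero by \eqref{opt}.

Realize $\tilde X_i=\nabla\psi_i(U_i)=U_i+Z_i$. Then $\det\nabla^2\psi_i\ge1$ almost everywhere in $B_{r_i}$, so $\Delta\psi_i\ge d$ there as a measure. Integration by parts gives
\[
\E\,U_i\cdot Z_i=\frac{K_i}2\int_{B_{r_i}}(r_i^2-|x|^2)(\Delta\psi_i-d)\ge0.
\]
Hence $\E|Z_i|^2\le3e_i$. Put $U=\sum_GU_i$ and $Z=\sum_GZ_i$. The pairs $(U_i,Z_i)$ are independent and centered, and $|U_i|\le r_i$. Expanding the squares, we get
\[
\E|Z|^2\le3\eps^2,\qquad \E|U|^2|Z|^2+\sum_{i\in G}\E|U|^2|Z_i|^2\le C\sigma_G^2\eps^2.
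\]
Writing $t(x,y)=h(x+y)-h(x)-\nabla h(x)\cdot y$, we have
\[
\ip{f_G}h=\E[h(U+Z)-h(U)],\qquad \eps^2\ip{R_G}h=\E\,t(U,Z)-\sum_{i\in G}\E\,t(U,Z_i).
\]
Applying these to the functions $h(z-\cdot)$ proves (i).

In the first case of (ii), $|h(U+Z)-h(U)|\le|Z|(o(1)+C\one_{|U|+|Z|>\delta})$, and we apply the Cauchy--Schwarz inequality. In the second case $|t(x,y)|\le|y|^2(o(1)+C|x|^2)$, as one sees by considering separately $|y|>\delta/2$, $|x|>\delta/2$ and $|x|,|y|\le\delta/2$. The moment bounds finish the proof.
\end{proof}

Order the radii so that $r_1\ge r_2\ge\dots$, with $r_i=0$ for $i>n$. We may assume that $r_i\to\rho_i$ for every $i$. Put
\[
I=\{i\ge1:\rho_i>0\},\qquad \rho_0=s=\Big(1-\sum_{i\in I}\rho_i^2\Big)^{1/2},\qquad I_0=\{i\ge0:\rho_i>0\}.
\]
Let $N=|I|$ if $I$ is finite. Otherwise let $N\to\infty$ so slowly that $\sum_{i\le N}|r_i^2-\rho_i^2|\to0$. The tail $H=\{i:N<i\le n\}$ then has $\max_Hr_i\to0$ and $\sigma_H\to s$. By the central limit theorem, $u$ converges weakly to the density $v$ of
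\[
W=\sum_{i\in I_0}\rho_i\Theta_i.
\]
Condition \eqref{H} says that $\Prob(|\sum_{i\ge2}U_i|>r_1)\ge\eta$. Passing to the limit, we find that
\begin{equation}\label{adm}
s>0\qquad\text{or}\qquad\rho_1<\sum_{i\ge2}\rho_i.
\end{equation}
In particular $|I|\ge3$ if $s=0$.

Call a varying set $G$ \emph{diffuse} if $\max_Gr_i\to0$ and $\liminf\sigma_G>0$. The characteristic function of $\Theta_1$ is $O(|\xi|^{-(d+1)/2})$, so its modulus is at most $(1+c|\xi|^2)^{-(d+1)/4}$ for some $c>0$. By concavity of the logarithm,
\begin{equation}\label{decay}
|\hat u_G(\xi)|\le(1+cr^2|\xi|^2)^{-(d+1)\sigma_G^2/(4r^2)}\qquad\text{for every }r\ge\max_Gr_i.
\end{equation}
Thus for diffuse $G$ the derivatives of $u_G$ of any fixed order are $O(1)$.

Call $G$ an \emph{anchor} if
\[
\|u_G\|_\infty+\|\nabla u_G\|_1=O(1)\qquad\text{and}\qquad\|f_G\|_1=O(\eps),
\]
where $\|\nabla u_G\|_1$ denotes total variation. By \eqref{JL2}, an anchor also has $\|f_G\|_\infty=O(1)$. The convolution of the densities $u_G$ of $j$ anchors has uniformly bounded derivatives up to order $j-1$.

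\begin{lemma}\label{anchor}
The singletons $\{i\}$ with $i\in I$, and all diffuse sets, are anchors.
\end{lemma}

\begin{proof}
For singletons use \eqref{shell}. Let $G$ be diffuse. The level sets of $u_G$ are balls, so the coarea formula and H\"older's inequality give $\|\nabla u_G\|_1\le C\|u_G\|_\infty^{1/d}=O(1)$.

Applying \eqref{JL2} to the $X_i$ with $i\in G$ and to independent copies of the $-X_i$ gives $\|p_G\|_2\le\|u_G\|_2$. Consequently
\[
\|f_G\|_2^2\le-2\ip{f_G}{u_G}=-2\sum_{i\in G}\ip{f_i}{u_{G\setminus\{i\}}*u_G}-2\eps^2\ip{R_G}{u_G}=O(\eps^2),
\]
by \eqref{rad} and Lemma~\ref{couple}(i). Since $f_G\ge-u_G$ has integral zero,
\[
\|f_G\|_1\le2\mu(B_t)^{1/2}\|f_G\|_2+2\int_{|x|>t}u_G.
\]
Taking $t=\log(1/\eps)$ and using Hoeffding's inequality, we get $\|f_G\|_1=O(\sqrt\eps)$. Finally, split $G$ into diffuse sets $G'$ and $G''$. Then
\[
f_G=f_{G'}*u_{G''}+u_{G'}*f_{G''}+f_{G'}*f_{G''}.
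\]
The first two terms are $O(\eps)$ in $L^1$ by Lemma~\ref{couple}(i), and the last by the bound just proved.
\end{proof}

We next find the limits of the perturbations. Let $d\theta$ be the uniform probability measure on the unit sphere, and let $|A|$ be the Hilbert--Schmidt norm of a matrix $A$.

\begin{lemma}\label{limit}
Along a subsequence the following hold.
\begin{enumerate}
\item[(i)] For $i\in I$, both $f_i/\eps$ and $|f_i|/\eps$ converge weakly to measures on $\partial B_{\rho_i}$ that are absolutely continuous with respect to surface measure. The first limit $\lambda_i$ is given by $\ip{\lambda_i}h=\int h(\rho_i\theta)\varphi_i(\theta)\,d\theta$, where $\varphi_i\in L^2(d\theta)$ is orthogonal to the affine functions.
\item[(ii)] The matrices $\eps^{-1}\sum_{i\in H}\int_{B_2}xx^{\mathsf T}f_i$ converge to a traceless matrix $T$, which is zero if $s=0$.
\item[(iii)] Put $\omega_i=\rho_i^2\|\varphi_i\|_2^2/d$ for $i\in I$, $\omega_0=(d+2)|T|^2/(2s^2)$ if $s>0$, and $\omega=\sum_{i\in I_0}\omega_i$. Then for every $\delta\in(0,1)$,
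\[
\omega\le\liminf\ \eps^{-2}\sum_i\int_{||x|-r_i|\le\delta}|w-r_i^2|\,|f_i|\le1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\in I$. By \eqref{shell}, the mass of $|f_i|/\eps$ outside the shell $||x|-r_i|\le\sqrt\eps$ tends to zero. On the shell write $x=r_iy^{1/d}\theta$, so that $K_i\,dx=dy\,d\theta$ and $|w-r_i^2|=(1+o(1))\,2\rho_i^2|y-1|/d$. Let $\eps\Phi^\pm(\theta)$ be the integral of $(f_i)_\pm/K_i$ with respect to $y$ across the shell. Each integrand takes values in $[0,1]$ and vanishes on one side of $y=1$. Hence the shell contributes at least
\[
(1+o(1))\,\eps^2\,\frac{\rho_i^2}d\big(\|\Phi^+\|_2^2+\|\Phi^-\|_2^2\big)
\]
to $e_i$. We may therefore take weak $L^2$ limits $\varphi_i^\pm\ge0$ of $\Phi^\pm$ and put $\varphi_i=\varphi_i^+-\varphi_i^-$. The contribution is then at least $(\omega_i+o(1))\eps^2$. The orthogonality follows from $\int f_i=0$ and \eqref{opt}.

The matrices in (ii) are bounded by \eqref{second}. Their traces are $O(\eps)$, since $\int_{B_2}|x|^2f_i=e_i-4\Prob(X_i\notin B_2)$. Let $T$ be a limit. For a fixed traceless symmetric $A$ and $i\in H$, put $q(x)=|x|^2-r_i^2-\eps Ax\cdot x$. The product $qf_i$ can be negative only on $\{q\le0\}\triangle B_{r_i}$. In the coordinates above we obtain
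\[
\int_{B_\delta}qf_i\ge-K_i\int_{\{q\le0\}\triangle B_{r_i}}|q|=-(1+o(1))\,\frac d4\,\eps^2r_i^2\int(A\theta\cdot\theta)^2\,d\theta,
\]
uniformly in $i$ by scaling. The last integral equals $2|A|^2/(d(d+2))$. By \eqref{shell}, the region $B_2\setminus B_\delta$ does not contribute to $T$. Summing over $H$ thus gives
\[
1\ge\liminf\ \eps^{-2}\sum_{i\in H}\int_{B_\delta}|w-r_i^2|\,|f_i|\ge\operatorname{tr}(AT)-\frac{s^2|A|^2}{2(d+2)}.
\]
If $s=0$, this forces $T=0$. Otherwise the choice $A=(d+2)T/s^2$ gives $\omega_0$. Adding the contributions of $H$ and of any finitely many $i\in I$ proves (iii).
\end{proof}

These limits determine the limit of $R$. Let $v_i$ be the law of $\rho_i\Theta_i$. Let $v^{i}$ and $v^{ij}$ be the laws of $W$ with the indicated summands omitted, and define $\lambda_0$ by $\hat\lambda_0(\xi)=-\frac12(T\xi\cdot\xi)\hat v_0(\xi)$.

\begin{lemma}\label{fourier}
The following limits hold pointwise in $\xi$, and the functions on the left are dominated by a fixed polynomial:
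\begin{align}
\eps^{-1}\sum_i\hat f_i\hat g_i&\to\sum_{i\in I_0}\hat\lambda_i\hat v^{i},\label{lim1}\\
\hat R&\to\sum_{\substack{i,j\in I_0\\ i<j}}\hat\lambda_i\hat\lambda_j\hat v^{ij}+\frac18(T\xi\cdot\xi)^2\hat v.\label{lim2}
\end{align}
Furthermore, for every traceless symmetric $A$,
\begin{equation}\label{balance}
\operatorname{tr}(AT)+\sum_{i\in I}\rho_i^2\int(A\theta\cdot\theta)\varphi_i(\theta)\,d\theta=0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{opt} we have $|\hat f_i|\le C(1+|\xi|^2)\int w|f_i|$. So $b=\sum|\hat f_i|$ is at most $C\eps(1+|\xi|^2)$, by \eqref{second}. Since $|\hat p_i|,|\hat u_i|\le1$, repeated telescoping of $\prod\hat p_i-\prod\hat u_i$ gives
\[
|\eps^2\hat R|\le b^2,\qquad\Big|\eps^2\hat R-\sum_{i<j}\hat f_i\hat f_j\prod_{l\ne i,j}\hat u_l\Big|\le b^3.
\]
By \eqref{second} and the choice of $N$, the upper limit of $\eps^{-1}\sum_{m<i\le N}\int w|f_i|$ tends to zero as $m\to\infty$. So for the indices up to $N$ we may pass to the limit term by term. With \eqref{opt}, this already proves \eqref{balance}.

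For the tail, \eqref{second} gives $\max_H|\hat f_i|=o(\eps)$. Also $\hat u_i\to1$ uniformly for $i\in H$, and $\hat u_H\to\hat v_0$. Expand the exponential to second order on $B_\delta$, with error at most $C_\xi\delta w(x)$. Outside $B_\delta$ the total mass of the $|f_i|$ with $i\in H$ is $O(\eps^2/\delta^2)$. Using \eqref{opt} and then letting $\delta\to0$, we get $\eps^{-1}\sum_H\hat f_i\to-\frac12T\xi\cdot\xi$. This yields \eqref{lim1} and \eqref{lim2}; the last term of \eqref{lim2} comes from the pairs inside $H$.
\end{proof}

Lemma~\ref{fourier} gives convergence only against test functions, while we need values at the origin. Call a sequence of functions $\Psi$ \emph{steady} if it is uniformly bounded and $\Psi(z)-\Psi(0)\to0$ whenever $z\to0$ along the sequence. If $\phi_\tau$ is the density of $\tau\Theta_0$, steadiness implies
\begin{equation}\label{moll}
\lim_{\tau\to0}\ \limsup\ |\Psi(0)-\ip\Psi{\phi_\tau}|=0.
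\end{equation}

Choose disjoint anchors $G_1,G_2,\dots$ as follows. If $s>0$, take five diffuse subsets of $H$. If $s=0$, take the singletons $\{i\}$ with $i\le\min\{4,|I|\}$. Let $G_0$ contain the remaining indices. Put $F_j=f_{G_j}/\eps$, and let $u^{(j)}$ be the convolution of the $u_{G_l}$ with $l\ne j$. Expanding the convolution of the measures $u_{G_j}+\eps F_j$, we obtain
\begin{equation}\label{blocks}
p=u+\eps\Pi+\eps^2\Xi,\qquad \Pi=\sum_{j\ge0}F_j*u^{(j)},\qquad R=\Xi+\sum_{j\ge0}R_{G_j}*u^{(j)},
\end{equation}
where $\eps^2\Xi$ collects the terms in which at least two blocks are perturbed.

\begin{lemma}\label{steady}
The functions $\Pi$ are uniformly bounded. The sequences $\nabla^2u$, $\nabla\Pi$, $\Xi$ and $R$ are steady, and so is $\nabla^2g_i$ for any varying index $i$ with $r_i\to0$.
\end{lemma}

\begin{proof}
The first claim follows from Lemmas~\ref{couple}(i) and~\ref{anchor}.

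Suppose that there are at least four anchors. Then $\nabla^2u$ and $\nabla^2g_i$ are uniformly bounded and Lipschitz, since four anchors avoid $i$. The same holds for $\nabla\Pi$: use $\|F_j\|_1=O(1)$ for $j\ge1$, and Lemma~\ref{couple}(i) for $j=0$. It also holds for $R_{G_j}*u^{(j)}$, because either $G_j$ is a singleton and $R_{G_j}=0$, or $u^{(j)}$ contains four anchors.

A term of $\Xi$ with at least three perturbed anchors is $O(\eps)$, as we may bound three factors in $L^1$ and a fourth anchor in $L^\infty$. A term with exactly two is uniformly bounded and Lipschitz, as two unperturbed anchors remain. A term with exactly one contains $F_0$ and three unperturbed anchors, and is uniformly bounded and Lipschitz by Lemma~\ref{couple}(i). This settles the case.

There remains the case $s=0$, $I=\{1,2,3\}$. Here $\sigma_{G_0}\to0$, and both $u_{G_0}$ and $p_{G_0}$ tend to the point mass at $0$. By \eqref{adm}, the radii $\rho_1,\rho_2,\rho_3$ satisfy the strict triangle inequalities. For $\{j,k,l\}=\{1,2,3\}$ put $h_j=u_k*u_l$. This function is uniformly Lipschitz. It is smooth in $(x,r_k,r_l)$ for $|r_k-r_l|<|x|<r_k+r_l$, so its second derivatives are uniformly bounded on a fixed neighborhood of $\partial B_{\rho_j}$. Hence, for $h=u_1*u_2*u_3$, the Hessian $\nabla^2h=\nabla u_1*\nabla h_1$ is uniformly bounded, and uniformly Lipschitz near $0$.

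It follows that $\nabla^2u=\nabla^2h*u_{G_0}$ is steady, and likewise $\nabla^2g_i$. So is $F_j*u_{G_0}*\nabla h_j$, because $|F_j|$ concentrates on $\partial B_{\rho_j}$. Now consider
\[
F_0*\nabla h,\qquad F_0*(F_j*h_j),\qquad R_{G_0}*h.
\]
These are bounded by Lemma~\ref{couple}(i). They are steady by Lemma~\ref{couple}(ii), applied to $g(z-\cdot)-g(-\,\cdot)$ with $z\to0$ and with $g=\nabla h$, $F_j*h_j$ and $h$ respectively.

The other terms of $\Xi$ combine into
\[
p_{G_0}*F_j*F_k*u_l\qquad\text{and}\qquad p_{G_0}*F_1*F_2*f_3,
\]
which are uniformly bounded. By Lemma~\ref{limit}(i), the measures $\zeta_l=p_{G_0}*|F_j|*|F_k|$ converge weakly to a measure giving no mass to $\partial B_{\rho_l}$. For $d\ge2$ this is because two spheres with distinct centers meet in a set of surface measure zero, and for $d=1$ it is because $\rho_l\ne|\rho_j\pm\rho_k|$. Between $0$ and $z\to0$, the first term therefore changes by at most $K_l\zeta_l\{||x|-r_l|\le|z|\}=o(1)$. By \eqref{shell}, the absolute value of the second term at $z\to0$ is at most
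\[
K_3\,\zeta_3\{||x|-\rho_3|\le2\delta\}+\|F_1\|_1\|F_2\|_\infty\,e_3/\delta^2
\]
for any fixed $\delta\in(0,1)$. The last summand is $O(\eps/\delta^2)$. As $\delta$ is arbitrary, the second term tends to zero.
\end{proof}

We may now assume that $R(0)\to R^*$ and $-\Delta u(0)/d\to\gamma$. The next two lemmas estimate the last two terms of \eqref{expand}.

\begin{lemma}\label{linear}
We have $\gamma>0$, and for some $c,C>0$,
\[
\frac\gamma2\,\omega+c(1-\omega)-o(1)\le-\eps^{-2}\sum_i\ip{f_i}{g_i}\le C.
\]
\end{lemma}

\begin{proof}
By \eqref{div}, $g_i'(r_i)/r_i=\Delta u(0)/d$ for every $i$. If $I\ne\emptyset$, then $\gamma>0$ by \eqref{adm} and Lemma~\ref{curv} applied to $g_1$. If $I=\emptyset$, then $u$ tends to a Gaussian density in $C^2$ by \eqref{decay}, and again $\gamma>0$.

We claim that $-g_i'(t)/t\to\gamma$ whenever $i$ and $t>0$ vary so that $t-r_i\to0$. Passing to a subsequence, we may assume that $r_i\to0$ or that $i\in I$ is fixed. In the first case, $g_i'(t)/t$ is the average of $g_i''$ over $[0,t]$, and $\nabla^2g_i$ is steady. In the second case, $\nabla g_i$ is uniformly Lipschitz if there are at least four anchors, and it equals $\nabla h_i*u_{G_0}$ if there are three. In each case $g_i'(t)/t-g_i'(r_i)/r_i\to0$, which proves the claim.

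Now write
\[
-\ip{f_i}{g_i}=\int\beta_i\,|w-r_i^2|\,|f_i|,\qquad \beta_i(x)=\frac{g_i(r_i)-g_i(x)}{w(x)-r_i^2}.
\]
By the claim, for each $\kappa>0$ there is $\delta>0$ such that eventually $|\beta_i-\gamma/2|\le\kappa$ on $\{||x|-r_i|\le\delta\}$ for all $i$. The $g_i$ are uniformly bounded and non-increasing in the radius. So, taking $\kappa=\gamma/4$, we also get $c\le\beta_i\le C$ everywhere, with $0<c<\gamma/2$. The measures $\eps^{-2}|w-r_i^2||f_i|$ have total mass one, and by Lemma~\ref{limit}(iii) at least $\omega-o(1)$ of it lies on the shells. Letting $\kappa\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{strict}
If $\omega=0$, then $R^*=0$. If $\omega>0$, then $R^*<\gamma\omega/2$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{lim2} and \eqref{moll}. For $d=1$ we have $\varphi_i=0$ and $T=0$, so we assume that $d\ge2$. Put
\[
\gamma_\tau=-\frac1d\Delta(v*\phi_\tau)(0),\qquad Q_\tau=\frac{\gamma_\tau}2\,\omega-\lim\ip R{\phi_\tau}.
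\]
By \eqref{moll}, $Q_\tau\to\gamma\omega/2-R^*$ as $\tau\to0$.

By \eqref{lim2}, $Q_\tau$ is a quadratic form in $T$ and the $\varphi_i$. Expand in a real orthonormal basis of spherical harmonics:
\[
\varphi_i=\sum_Y\alpha_i^YY,\qquad T\theta\cdot\theta=\sum_Y\alpha_0^YY.
\]
Only degrees $k\ge2$ occur. By the Funk--Hecke formula, the Fourier transform of $Y\,d\theta$ is $Y(\xi/|\xi|)$ times a radial function depending only on the degree of $Y$. Integrating \eqref{lim2} against $\hat\phi_\tau$ in polar coordinates therefore gives
\[
Q_\tau=\sum_Yq_{\tau,\deg Y}(\alpha^Y),
\]
with one form $q_{\tau,k}$ for each degree. The sums converge absolutely, by Parseval's identity and the bounds $|\hat\lambda_i(\xi)|\le\rho_i^2|\xi|^2\|\varphi_i\|_2$ and $\sum_I\rho_i^2\|\varphi_i\|_2\le\sqrt d$.

To compute $q_{\tau,k}(\alpha)$, we may suppose that $\varphi_i=\alpha_iY$ and $T\theta\cdot\theta=\alpha_0Y$, where $Y$ is the normalization of $\operatorname{Im}(\theta_1+\mathrm i\theta_d)^k$ and $\alpha_0=0$ unless $k=2$ and $s>0$. During this computation $\lambda_i$ and $\omega_i$ refer to these data. Since $Y$ is odd in $\theta_d$, on the sphere we have $Y=\theta_dP(\theta_1,\dots,\theta_{d-1})$ for a polynomial $P$. Its degree is exactly $k-1$, as $Y$ is orthogonal to all polynomials of degree less than $k$.

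Let $y_i\in\R^{d-1}$ consist of the first $d-1$ coordinates of $\Theta_i$, and put
\[
m_i=\frac{\rho_i\alpha_i}dP(y_i)\quad(i\in I),\qquad m_0=\frac{(d+2)\alpha_0}{2s}P(y_0)\quad(\text{if }s>0).
\]
The divergence theorem for $i\in I$, and Gaussian integration by parts for $i=0$, give
\[
\E\big[m_i\,\partial_dh(\rho_i\Theta_i)\big]=\ip{\lambda_i}h,\qquad\E m_i=0,\qquad\E m_i^2=\omega_i
\]
for test functions $h$. In particular $m=\sum_{i\in I_0}m_i$ converges almost surely and in $L^2$. We claim that
\begin{equation}\label{square}
q_{\tau,k}(\alpha)=-\tfrac12\,\E\big[m^2\,\partial_d^2\phi_\tau(W)\big].
\end{equation}

Expand $\frac12\E[m^2\partial_d^2\phi_\tau(W)]$. The mixed terms give $\sum_{i<j}\ip{\lambda_i*\lambda_j*v^{ij}}{\phi_\tau}$. For $i\in I$, \eqref{div} shows that $h=v^i*\phi_\tau$ has gradient $-\gamma_\tau x$ on $\partial B_{\rho_i}$. So $\partial_d^2h$ has average $-\gamma_\tau$ over each chord of $B_{\rho_i}$ parallel to the last axis, and the $i$th square contributes $-\gamma_\tau\omega_i/2$. For $i=0$, two Gaussian integrations by parts give
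\[
-\tfrac12\gamma_\tau\omega_0+\tfrac12T_{1d}^2\,\partial_1^2\partial_d^2(v*\phi_\tau)(0).
\]
Here $T\xi\cdot\xi=2T_{1d}\xi_1\xi_d$, so the second summand matches the last term of \eqref{lim2}. This proves \eqref{square}.

Condition on $y=(y_i)$. The last coordinate of $W$ is then a sum of independent uniform variables on intervals $[-\ell_i,\ell_i]$, where $\ell_i=\rho_i(1-|y_i|^2)^{1/2}$ for $i\in I$, and of a Gaussian if $s>0$. Write $\phi_\tau=\phi_\tau^{d-1}\otimes\phi_\tau^1$, with superscripts denoting dimension. Let $h_{\tau,y}$ be the convolution of this conditional law with $\phi^1_\tau$. It is even and log-concave, so \eqref{square} becomes
\begin{equation}\label{positive}
2q_{\tau,k}(\alpha)=\E\Big[m^2\,\phi_\tau^{d-1}\Big(\sum\rho_iy_i\Big)\big(-h_{\tau,y}''(0)\big)\Big]\ge0.
\end{equation}
Hence $R^*\le\gamma\omega/2$. If equality holds, then $q_{\tau,k}(\alpha)\to0$ for each of the coefficient sequences $\alpha=\alpha^Y$. We show that this forces $\alpha=0$, and thus $\omega=0$.

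Let $j=\min I_0$ and $y_j^*=-\rho_j^{-1}\sum_{i\ne j}\rho_iy_i$. We define an event $\Omega$ in the variables $y_i$ with $i\ne j$. If $s>0$, it is the whole space. If $s=0$, so that $j=1$, it is the event that $|y_1^*|<1$ and that $2\max\ell_i<\sum\ell_i$ when $y_1=y_1^*$. It has positive probability. Indeed, by \eqref{adm} we can choose $l$ with $\rho_1<\rho_2+\dots+\rho_l$, and then $\Omega$ occurs whenever $y_2,\dots,y_l$ and $\sum_{i>l}\rho_iy_i$ are small enough.

In the integral over $y_j$ in \eqref{positive}, substitute $y_j=y_j^*+\tau x/\rho_j$. This replaces $\phi_\tau^{d-1}(\sum\rho_iy_i)\,dy_j$ by a fixed Gaussian measure in $x$, up to a constant factor. On $\Omega$ the density of $y_j$ is positive and continuous at $y_j^*$. Moreover $\liminf_{\tau\to0}(-h''_{\tau,y}(0))>0$ there. This is clear if $I=\emptyset$, and otherwise follows from \eqref{div} and Lemma~\ref{curv} in dimension one. Fatou's lemma now gives
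\[
m_j(y_j^*)+\sum_{i\ne j}m_i(y_i)=0\qquad\text{almost surely on }\Omega.
\]

By Fubini's theorem we can freeze all but one or two chosen variables so that this relation holds on a set of positive measure in the free ones. Being polynomial, it then holds identically in them. If $s=0$, the mixed derivatives in $y_2$ and $y_3$ show that $m_1$ is affine. If $s>0$, then $m_0$ is linear by definition. Varying a single $y_i$ now shows that every $m_i$ is affine and that $\nabla m_i/\rho_i$ does not depend on $i$.

For $k\ge3$ this gives $\alpha=0$, since $\deg P\ge2$. For $k=2$ it shows that the $\alpha_i$ with $i\in I_0$ are all zero or all of one strict sign. But \eqref{balance}, applied to the basis harmonic in question, reads
\[
\frac{d(d+2)}2\,\alpha_0+\sum_{i\in I}\rho_i^2\alpha_i=0.
\]
So again $\alpha=0$.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{dens}]
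Consider first a sequence as above. Lemma~\ref{couple}(i) gives $\Pi=\eps^{-1}\sum f_i*g_i+O(\eps)$ uniformly. On each centered sphere the right-hand side of \eqref{lim1} is orthogonal to the linear functions, so $\ip{\nabla\Pi}{\phi_\tau}\to0$ for every $\tau$. By \eqref{moll}, $\nabla\Pi(0)\to0$.

The density $p$ is continuous and vanishes at infinity. Let $z$ be a point where it is largest. Since $\gamma>0$, the Hessian $\nabla^2u$ is steady and $u$ is radially non-increasing, we have $u(x)\le u(0)-c\min\{|x|^2,1\}$. Also $\|p-u\|_\infty=O(\eps)$, so $z\to0$. By \eqref{blocks} and Lemma~\ref{steady},
\[
0\le p(z)-p(0)\le-c|z|^2+o(\eps)|z|+o(\eps^2)\le o(\eps^2).
\]
Together with \eqref{expand}, this gives
\begin{equation}\label{final}
\frac{\|u\|_\infty-\|p\|_\infty}{\eps^2}=-\eps^{-2}\sum_i\ip{f_i}{g_i}-R^*+o(1).
\end{equation}
By Lemmas~\ref{linear} and~\ref{strict}, the right-hand side is bounded, and its lower limit is at least
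\[
\Big(\frac\gamma2\,\omega-R^*\Big)+c(1-\omega)>0.
\]
Furthermore, $\|u\|_\infty$ is bounded above because there is an anchor, and below because $\E|\sum U_i|^2\le1$.

Thus every sequence satisfying \eqref{H} with $0<D\to0$ has a subsequence on which the middle term of \eqref{main} is comparable to $D$. It follows that there are $D_0\in(0,1)$ and $c,C>0$, depending only on $d$ and $\eta$, such that \eqref{main} holds for $0<D\le D_0$. It also holds for $D=0$, since then $f_i=0$ in the optimal position.

Now let $D>D_0$. The upper bound in \eqref{main} holds with $C=1/D_0$. For the lower bound, translate $X_1$ so that $\Lambda=M(\sum X_i)$, and follow the path of Lemma~\ref{path}. The function $w$ is bounded, so the excess variance is continuous along the path. It vanishes at the end, and hence equals $D_0$ at some point. Condition \eqref{H} involves only the $K_i$, so it still holds at that point. Therefore
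\[
M\Big(\sum X_i\Big)-\delta\le(1-cD_0)\,M\Big(\sum U_i\Big).
\]
Letting $\delta\to0$ proves \eqref{main}.

Finally, suppose that $\sigma=1$, $\max r_i\to0$ and $0<D\to0$. Then \eqref{H} eventually holds with $\eta=1/2$, by \eqref{decay}. We have $I=\emptyset$, so $T=0$ by \eqref{balance}, and $R^*=0$. By \eqref{decay} again, $u$ and the $g_i$ converge to $v=v(0)\chi$ together with their derivatives of order at most two, uniformly in $x$ and $i$. Hence \eqref{rad} lets us replace $g_i$ by $v(0)\chi$ in \eqref{final}. Dividing by $\|u\|_\infty\to v(0)$ shows that the middle term of \eqref{main} differs from \eqref{asym} by $o(D)$. As that term is at least $cD$, the two are asymptotic.
\end{proof}

\end{document}
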